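# Transaction Costs as Dilution: Minimax Regret for Portfolio Experts with an Emergency Exit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how proportional commissions affect the minimax regret against an arbitrary class of portfolio experts. Experts map adversarial signals to portfolios, and may hold their shares between signals as long as no price ratio has moved by more than a factor $e$. Consider $n$ stocks, daily volatility $\sigma\le 1/2$ and self-financed commissions at rate $\gamma\le 1/10$, and let $d=\max\{1,\lceil\gamma/\sigma\rceil\}$. We prove that the minimax regret is at most $O(\min\{n,d\})$ times the *commission-free* minimax regret in the market observed once every $d$ days. If the class has an emergency signal that sends all experts to cash, and the game lasts at least $13d$ days, the reverse inequality holds with an absolute constant. The factor $\min\{n,d\}$ cannot be improved. No logarithmic factors, additive terms, or size or convexity conditions on the class are involved. As an application we obtain tight rates for Hölder classes under commissions, apart from one critical smoothness. The upper bound is information-theoretic and does not give an efficient algorithm.

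## 1 Introduction

In online portfolio selection (Cover, 1991), a learner divides its wealth among $n$ stocks every day and tries to keep up with the best member of a reference class. Without commissions, general tools relate the achievable regret to the complexity of the class. With commissions, guarantees have mostly been proved one class at a time, for constant rebalanced portfolios, finite ensembles and their switching variants.

A standard remedy for commissions is *dilution*, that is, trading only once every $d$ days (Blum and Kalai, 1999; Kozat and Singer, 2011). Uziel and El-Yaniv (2020) took this idea beyond constant rebalanced portfolios. They combine finitely many long-term experts with an emergency expert that can overrule them. They select $d$ from a small grid, and they name a non-parametric extension as a challenge. Their work suggests a basic question. Does dilution account for the whole effect of commissions on learning, whatever the experts are? If so, for which $d$?

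We answer this question for experts that act on adversarial signals and may hold their positions in between, until some price ratio has moved by more than a factor $e$. Let $\mathrm{Reg}^\gamma_{\mathcal F}(T,\sigma)$ be the minimax regret against a class $\mathcal F$ over $T$ days, with volatility $\sigma\le1/2$ and commission rate $\gamma\le1/10$. Let $V_{\mathcal F}(m,s)$ be the commission-free minimax regret over $m$ rounds of volatility $s$. For $d=\max\{1,\lceil\gamma/\sigma\rceil\}$ and absolute constants $c,C$, we prove

$$c\,V_{\mathcal F}\big(\lceil T/d\rceil,\,d\sigma\big)\ \le\ \mathrm{Reg}^\gamma_{\mathcal F}(T,\sigma)\ \le\ C\min\{n,d\}\,V_{\mathcal F}\big(\lceil T/d\rceil,\,d\sigma\big).$$

The upper bound holds for every class. The lower bound needs $T\ge13d$ and an *emergency signal*, on which all experts move to cash. Adding such a signal to a class does not change $V_{\mathcal F}$.

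The upper bound does not follow by running a commission-free algorithm every $d$ days. The experts may trade daily, and the learner has to follow their profitable trades while paying essentially no more commission than they do. We show that the learner's *forecast of the best expert* needs substantial revision only $O(T/d)$ times in expectation. A no-trade band absorbs the smaller revisions in between.

The theorem turns commission-free results into results with commissions. For instance, take Lipschitz experts on a $k$-dimensional signal, with an emergency exit, $\gamma\ge\sigma$ and large $T$. The minimax regret has order $(\gamma\sigma T)^{1/3}$ for $k=1$, and $\gamma^{1/k}(\sigma T)^{1-1/k}$ for $k\ge3$.

## 2 Online Portfolio Selection

There are $n\ge2$ stocks and $T$ days. A *portfolio* is a point of the simplex $\Delta\subset\mathbb R^n$. The *market vector* $x_t\in(0,\infty)^n$ lists the relative prices on day $t$. Products, quotients, powers and logarithms of vectors are taken coordinatewise. The letters $c,C$ denote positive absolute constants that may change between lines.

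The *spread* of a positive vector is $\mathrm{sp}(x)=\ln(\max_i x_i/\min_i x_i)$. It satisfies $\mathrm{sp}(xy)\le\mathrm{sp}(x)+\mathrm{sp}(y)$. A market has *volatility* $\sigma$ if $\mathrm{sp}(x_t)\le\sigma$ for all $t$. Relative prices in $[c_1,c_2]$ correspond to $\sigma=\ln(c_2/c_1)$.

A price change $x$ turns a portfolio $b$ into $b\odot x=bx/\langle b,x\rangle$, and $(b\odot x)\odot y=b\odot(xy)$. For positive vectors $p,p'$, differentiating along $q_\alpha=p^{1-\alpha}(p')^{\alpha}$ gives

$$\psi_{p,p'}(b):=\ln\frac{\langle p',b\rangle}{\langle p,b\rangle}=\int_0^1\big\langle b\odot q_\alpha,\ \ln(p'/p)\big\rangle\,d\alpha. \tag{1}$$

We use (1) together with the bound $|\langle b-b',\ln(p'/p)\rangle|\le\mathrm{sp}(p'/p)\|b-b'\|_1$ for $b,b'\in\Delta$.

**Lemma 1.** *Let $\mathrm{sp}(y)\le S\le4$.*

*(a) For $b,\nu\in\Delta$, we have $\|b\odot y-\nu\odot y\|_1\le C\|b-\nu\|_1$.*

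*(b) Let $F$ be a random portfolio with mean $\nu$ and with $\mathrm{Var}\langle F,u\rangle\le v$ for all $u\in[-1,1]^n$. Then*

$$\|\mathbb E[F\odot y]-\nu\odot y\|_1\le CSv,\qquad 0\le\ln\langle\nu,y\rangle-\mathbb E\ln\langle F,y\rangle\le CS^2v.$$

*Proof.* Scale $y$ so that $1\le y_i\le e^S$. For $u\in[-1,1]^n$ put $\bar u=u-\langle\nu\odot y,u\rangle\mathbf 1$. Then

$$\langle b\odot y-\nu\odot y,u\rangle=\frac{\langle b-\nu,y\bar u\rangle}{\langle b,y\rangle},\qquad\|y\bar u\|_\infty\le2e^S,$$

which gives (a). For $b=F$, the numerator has mean zero and standard deviation at most $2e^S\sqrt v$. The denominator is at least 1, so both it and its reciprocal have standard deviation at most $(e^S-1)\sqrt v$. Cauchy–Schwarz gives the first claim of (b). The second follows from $-1\le\ln''\le0$ on $[1,\infty)$. □

### 2.1 Introducing Transaction Costs

Each dollar bought or sold incurs a commission of $\gamma/2$. We use exact self-financing accounting (Blum and Kalai, 1999; Györfi and Vajda, 2008). Dollar holdings $h$ can be exchanged for holdings $h'$ if

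$$\textstyle\sum_i h_i'+\frac\gamma2\|h'-h\|_1\le\sum_i h_i .$$

Equivalently, $\langle\theta,h'\rangle\le\langle\theta,h\rangle$ for all $\theta\in\Theta=[1-\gamma/2,1+\gamma/2]^n$. Rebalancing from $b$ to $b'$ therefore multiplies wealth by

$$\kappa(b,b')=\min_{\theta\in\Theta}\frac{\langle\theta,b\rangle}{\langle\theta,b'\rangle}.$$

The factor $1-\frac\gamma2\|b-b'\|_1$ used by Uziel and El-Yaniv (2020) is the first-order expansion of $\kappa$. Our results concern the exact factor.

We say that $\theta\in\Theta$ *matches* a trade if $\theta_i=1+\gamma/2$ for each stock bought and $\theta_i=1-\gamma/2$ for each stock sold. A matching $\theta$ attains the minimum above. The final wealth of the portfolios $b_1,\dots,b_T$ is

$$W=\prod_{t=1}^T\langle b_t,x_t\rangle\prod_{t=2}^T\kappa(b_{t-1}\odot x_{t-1},b_t).$$

The initial purchase costs every strategy the same factor, so we do not count it as a trade.

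**Lemma 2.** *(a) Let $\theta_1,\dots,\theta_{T+1}\in\Theta$ with $\theta_1=\theta_{T+1}=\mathbf 1$. Then*

$$\ln W\le\sum_{t=1}^T\phi_t(b_t),\qquad\text{where }\ \phi_t=\psi_{\theta_t,\,\theta_{t+1}x_t}.$$

*Equality holds if $\theta_t$ matches the trade of day $t$ for $2\le t\le T$.*

*(b) For any probability mixture of strategies, a single strategy earns at least their average wealth on every sequence.*

*Proof.* For (a), substitute $\theta_t$ into the $t$-th factor $\kappa$. For (b), average the dollar holdings of the strategies. The exchange constraints are linear, so the averaged holdings satisfy them. Play the corresponding portfolios. □

We call the $\theta_t$ *shadow factors*, and we call the operation in (b) *pooling*.

## 3 Related Work and Contributions

Blum and Kalai (1999) obtained logarithmic regret against constant rebalanced portfolios under commissions by pooling. Diluted benchmarks were studied by Kozat and Singer (2011) and by Uziel and El-Yaniv (2020). Liu and Hsieh (2026) give tracking bounds with turnover costs for finitely many experts. Pooling over a net extends to larger classes, but it is lossy. For metric entropy $\varepsilon^{-\rho}$ it gives regret of order $T^{\rho/(\rho+1)}$, which Section 5 shows to be suboptimal.

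In prediction with switching costs, blocking and lazy updates give optimal rates for finitely many experts (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018). There the comparator stays still. Here each comparator moves every day and pays its own commissions.

The closest general result we know is due to Bhatia and Sridharan (2020). They bound the policy regret of an arbitrary class by a sequential Rademacher term plus a stability term, and show that neither term can be dropped in general. A Rademacher term does not capture the rates below $\sqrt T$ that logarithmic wealth permits. Without commissions, such rates are studied for general classes under logarithmic loss by Cesa-Bianchi and Lugosi (2001), Liu et al. (2024) and Jia et al. (2025).

Our contribution is a two-sided comparison that holds class by class, at fast and slow rates alike, with the correct dependence on $\gamma$ and $\sigma$. We know of no earlier result of this form.

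Several of our tools are borrowed:

- Shadow prices and no-trade bands come from mathematical finance (Davis and Norman, 1990; Jouini and Kallal, 1995).
- Passing to a random adversary and symmetrizing with an independent copy are standard in minimax analysis (Abernethy et al., 2009; Rakhlin et al., 2015).
- The variation of a posterior martingale is a classical quantity in repeated games (Mertens and Zamir, 1977).
- We shrink a posterior with noisy observations, in the spirit of stochastic localization (Eldan, 2013), and pay for them as in Barron and Cover (1988).

## 4 Long- and Short-Term Experts

**The framework.** Let $Z$ be any set of *signals*, and let $\mathcal F$ be any nonempty class of *experts* $f:Z\to\Delta$. Each day begins with one of two announcements by the adversary.

- A signal $z\in Z$. Every expert $f$ rebalances to $f(z)$ and pays its commission.
- A *hold*. No expert trades. This is allowed after day 1, provided that the product of the market vectors since the last signal has spread at most 1.

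The learner then chooses a portfolio $a_t$, and the adversary reveals $x_t$ with $\mathrm{sp}(x_t)\le\sigma$. A decision followed by many holds is a long-term decision, and one replaced the next day is a short-term decision. The learner may trade on any day.

A signal $z_e$ is an *emergency signal* if $f(z_e)=(1,0,\dots,0)$ for all $f\in\mathcal F$. We think of stock 1 as cash.

A *scenario* consists of an expert $f^*$ and a legal sequence of announcements and market vectors. Define

$$\mathrm{Reg}^\gamma_{\mathcal F}(T,\sigma)=\inf_{\text{strategies}}\ \sup_{\text{scenarios}}\ \big[\ln W(f^*)-\ln W(\text{learner})\big].$$

Let $V_{\mathcal F}(m,s)$ be the same quantity for $m$ rounds of volatility $s$, with no commissions and no holds. This is ordinary portfolio selection with side information. Padding with $x=\mathbf 1$ shows that $V_{\mathcal F}\ge0$, and that a regret guarantee for $m$ rounds also holds at all earlier times. Restarting gives $V_{\mathcal F}(km,s)\le kV_{\mathcal F}(m,s)$.

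Throughout, $0<\sigma\le1/2$ and $0\le\gamma\le1/10$. Table 1 fixes the remaining notation.

*Table 1: Notation*

| Symbol | Meaning |
|---|---|
| $d=\max\{1,\lceil\gamma/\sigma\rceil\}$ | Dilution factor |
| $m=\lceil T/d\rceil$ | Number of rounds of the diluted market |
| $s=d\sigma$ | Volatility of the diluted market |
| $\lambda=\ln\frac{2+\gamma}{2-\gamma}$ | Largest spread of a vector in $\Theta$ |
| $\mathcal F\odot y$ | The class of maps $z\mapsto f(z)\odot y$, for $f\in\mathcal F$ |

Note that $\max\{\gamma,\sigma\}\le s\le\min\{\gamma+\sigma,1/2\}$ and $\gamma\le\lambda\le1.01\gamma$.

**The algorithm.** It suffices to design a strategy for a known prior on scenarios.

**Lemma 3.** *In either game, suppose that every finitely supported prior on scenarios admits a strategy with expected regret at most $B$. Then the minimax regret is at most $B$.*

*Proof.* By pooling and Jensen's inequality, any mixture of strategies is dominated in every scenario by a single strategy. So for each finite set of scenarios and each $\varepsilon>0$, the minimax theorem gives a strategy with regret at most $B+\varepsilon$ on that set. Strategies form a product of simplices, which is compact, and the regret in a fixed scenario is continuous. The finite intersection property completes the proof. □

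For later use we compete with a class $\mathcal F\odot y_0$, where $\mathrm{sp}(y_0)\le2s$. The main case is $y_0=\mathbf 1$. On day $t$ the comparator holds

$$g_t=f^*(z_t)\odot y_t,$$

where $z_t$ is the latest signal and $y_t$ is $y_0$ times the product of the market vectors since that signal. Thus $\mathrm{sp}(y_t)\le2$.

Fix a finitely supported prior, and let $Z_0$ be the finite set of signals that occur under it. For a map $g:Z_0\to\mathbb R^n$ write $\|g\|=\max_{z\in Z_0}\|g(z)\|_1$. Fix any $\bar V>V_{\mathcal F}(m,s)$ and set

$$\eta=\frac s4,\qquad v=\frac{4\bar V}{\eta^2m},\qquad\beta=\frac{320\bar V}{sm}.$$

Then $sv\le\beta$. The learner follows a target lazily, using the following band.

**Lemma 4.** *Given a current portfolio $h$, a target $b$ and a width $w\ge0$, one can rebalance to a portfolio $a$ with $\|a-b\|_1\le4nw$ such that, for every $\theta\in\Theta$,*

$$(b\odot\theta)_i-(a\odot\theta)_i\ \begin{cases}\ge w/2&\text{if stock $i$ is bought,}\\ \le-w/2&\text{if stock $i$ is sold.}\end{cases}$$

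*Proof.* Put $w_i=w(1+nb_i)$, so that $\sum_iw_i=2nw$. For $k\in[0,1]$, place orders to buy $(k(b_i-w_i)-h_i)^+$ and to sell $(h_i-k(b_i+w_i))^+$ dollars of each stock $i$. Scale down the larger side so that the net proceeds of the sales exactly pay for the purchases and their commission. The resulting wealth is continuous in $k$ and lies in $[e^{-\lambda},1]$. Hence it equals $k$ for some $k$. Let $a$ be the portfolio obtained for that $k$.

Bought stocks have $a_i\le b_i-w_i$, and sold stocks have $a_i\ge b_i+w_i$. One side is executed in full. So either $a_i\ge b_i-w_i$ for all $i$, or $a_i\le b_i+w_i$ for all $i$. In both cases $\|a-b\|_1\le4nw$.

It follows that $r=\langle\theta,a\rangle/\langle\theta,b\rangle$ satisfies $|r-1|\le 2\gamma nw/(1-\gamma/2)\le nw$. Finally,

$$(b\odot\theta)_i-(a\odot\theta)_i=\frac{\theta_i}{\langle\theta,a\rangle}(rb_i-a_i).$$

The first factor is at least $1/2$. The second is at least $w$ for a bought stock and at most $-w$ for a sold stock. □

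Algorithm 1 consults biased coins that depend on $f^*$. The proof below removes them.

> **Algorithm 1** (parameters $\eta,v,w$). For $t=1,\dots,T+1$:
>
> 1. Observe $x_{t-1}$ (if $t>1$) and the announcement of day $t$ (if $t\le T$).
> 2. While $\langle f^*(z),u\rangle$ has posterior variance above $v$ for some $z\in Z_0$ and $u\in\{\pm1\}^n$, take the first such pair. Let $\nu$ be the posterior mean of $f^*(z)$. Observe a sign that equals $\xi\in\{\pm1\}$ with probability $\frac12(1+\eta\xi\langle f^*(z)-\nu,u\rangle)$, and update the posterior.
> 3. Let $\mu_t$ be the posterior mean of $f^*$, as a map on $Z_0$.
> 4. If $t\le T$, set $b_t=\mu_t(z_t)\odot y_t$. Play $a_1=b_1$ on day 1. On later days, play the portfolio $a_t$ given by Lemma 4 for the target $b_t$.

Let $\mathcal H_t$ be the information available after step 2. Variance is convex in $u$, so

$$\mathrm{Var}\big(\langle f^*(z),u\rangle\mid\mathcal H_t\big)\le v\qquad\text{for all }z\in Z_0,\ u\in[-1,1]^n. \tag{2}$$

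**Theoretical guarantee.**

**Theorem 1.** *Let $0<\sigma\le1/2$ and $0\le\gamma\le1/10$. For every class $\mathcal F$ and every $T$,*

$$\mathrm{Reg}^\gamma_{\mathcal F}(T,\sigma)\le C\min\{n,d\}\,V_{\mathcal F}(m,s).$$

*The same upper bound holds for $\mathrm{Reg}^\gamma_{\mathcal F\odot y_0}(T,\sigma)$ whenever $\mathrm{sp}(y_0)\le2s$.*

*Proof.* We first use the diluted game to bound the price of the coins and the movement of $\mu_t$. We then cut time into epochs and bound the regret in each.

***A consequence of the diluted game.*** Let $(\mathcal G_j)$ be a filtration, and let $N$ be a bounded random integer with $\{N\ge j\}\in\mathcal G_{j-1}$. On $\{N\ge j\}$, let $z^j\in Z_0$, $\nu^j\in\Delta$ and $u^j\in[-1,1]^n$ be $\mathcal G_{j-1}$-measurable. Let $\xi_j$ be a $\mathcal G_j$-measurable sign that is fair given $\mathcal G_{j-1}$. Put $\zeta_j=\langle f^*(z^j)-\nu^j,u^j\rangle$. We claim that

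$$\mathbb E\sum_{j\le N}\ln(1+\eta\xi_j\zeta_j)\le\bar V\Big(1+\frac{\mathbb EN}m\Big). \tag{3}$$

Consider the market vectors $\mathbf 1+\eta\xi_j(u^j-\langle\nu^j,u^j\rangle\mathbf 1)$. Their entries are at least $1/2$ and differ by at most $2\eta$, so their spread is at most $s$. On these vectors and the signals $z^j$, run a commission-free strategy with regret at most $\bar V$, restarted every $m$ rounds.

Its regret is at most $\bar V\lceil N/m\rceil$. Each market vector has conditional mean $\mathbf 1$, so its expected log-wealth is at most zero. The log-wealth of $f^*$ is the sum in (3). This proves the claim.

***The price of the coins.*** Let $K$ be the total number of tosses in Algorithm 1. Given everything observed before it, each toss is fair, because $\zeta_j$ has posterior mean zero. Given the scenario as well, the mean of $\ln(1+\eta\xi_j\zeta_j)$ is a binary relative entropy, which is at least $\eta^2\zeta_j^2/2$. Each toss therefore contributes at least $\eta^2v/2=2\bar V/m$ in expectation.

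Apply (3) with $N=\min\{K,k\}$ and let $k\to\infty$. This gives $\mathbb EK\le m$, and then

$$\mathbb E\ln L\le2\bar V,\qquad\text{where }L=\prod_{j\le K}(1+\eta\xi_j\zeta_j).$$

Each fixed infinite sequence of signs, used in place of the coins, turns Algorithm 1 into an ordinary strategy. If a loop fails to end, that strategy plays a fixed portfolio from then on. Pool these strategies under the uniform distribution on sign sequences.

In a given scenario, Algorithm 1 produces a complete string of $K$ tosses with probability $2^{-K}L$, whereas the pool gives that string weight $2^{-K}$. The pool therefore earns at least $\mathbb E[W/L\mid\text{scenario}]$, where $W$ is the wealth of Algorithm 1. By Jensen's inequality, its expected regret exceeds that of Algorithm 1 by at most $2\bar V$. It remains to analyze Algorithm 1.

***The movement of the forecast.*** Let $U_1,\dots,U_T$ be uniform on $[0,1]$ and independent of each other and of everything else. Adjoin $U_t$ to the filtration at time $t+1$. These variables serve only the analysis and change no posterior.

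Let $1=\tau_0<\dots<\tau_N=T+1$ be stopping times, and put $\delta_j=\|\mu_{\tau_j}-\mu_{\tau_{j-1}}\|\le2$. We claim that

$$\mathbb E\sum_{j\le N}\delta_j\le\frac{\beta m}{20}+\frac\beta4\,\mathbb EN. \tag{4}$$

On $\{N\ge j\}$, choose an $\mathcal H_{\tau_j}$-measurable pair $(z,u)\in Z_0\times\{\pm1\}^n$ with $\langle\mu_{\tau_j}(z)-\mu_{\tau_{j-1}}(z),u\rangle=\delta_j$. With fresh randomness, draw a fair sign $\xi_j$ and a copy of this pair from its conditional law given $\mathcal H_{\tau_{j-1}}$. Let $(z^j,u^j)$ be the true pair if $\xi_j=1$ and the copy otherwise. Let $\nu^j=\mu_{\tau_{j-1}}(z^j)$.

Let $\mathcal G_{j-1}$ be generated by $\mathcal H_{\tau_{j-1}}$, the fresh randomness of earlier steps, and $(z^j,u^j)$. The true pair and its copy have the same conditional law, so $\xi_j$ is fair given $\mathcal G_{j-1}$. By (2):

- Given $\xi_j=1$ and $\mathcal H_{\tau_j}$, the variable $\zeta_j$ has mean $\delta_j$ and second moment at most $v+2\delta_j$.
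- Given $\xi_j=-1$ and $\mathcal H_{\tau_{j-1}}$, it has mean $0$ and second moment at most $v$.

Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, inequality (3) gives

$$\Big(\frac\eta2-\eta^2\Big)\,\mathbb E\sum_{j\le N}\delta_j-\eta^2v\,\mathbb EN\le\bar V\Big(1+\frac{\mathbb EN}m\Big).$$

Using $\eta/2-\eta^2\ge s/16$ and $\eta^2v=4\bar V/m$, we obtain (4).

***Epochs and shadow factors.*** Epoch $j$ consists of the days $\tau_{j-1}\le t<\tau_j$, defined as follows. For a day $t$ in an epoch that began on day $\tau$, put

$$D_t=\|\mu_{t+1}-\mu_\tau\|,\qquad\pi_t=\beta^{-1}\,\mathbb E\big[D_t\mathbb 1\{D_t>\beta\}\mid\mathcal H_t\big].$$

Day $t$ is the last day of its epoch if at least one of the following holds:

1. $t=\tau+d-1$ or $t=T$;
2. $D_t>\beta$;
3. $U_t<\pi_t$.

The third rule adds false alarms, so that the end of an epoch says little about $f^*$. By the second rule, every day $t$ of the epoch satisfies $\|\mu_t-\mu_\tau\|\le\beta$.

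The first rule ends at most $m$ epochs. Each of the other two ends at most $\beta^{-1}\mathbb E\sum_j\delta_j$ epochs in expectation. Combining this with (4) gives

$$\mathbb E\sum_{j\le N}\delta_j\le\beta m,\qquad\mathbb EN\le3m. \tag{5}$$

Next define shadow factors, with $\theta_{T+1}=\mathbf 1$. If $t$ is the first day of an epoch, consider the learner's trade in stock $i$ on that day. Otherwise consider its first trade in stock $i$ from day $t$ to the end of the epoch. Set $\theta_{t,i}=1+\gamma/2$ if that trade is a purchase, $1-\gamma/2$ if it is a sale, and $1$ if there is none.

These factors match the learner's trades, and $\theta_1=\mathbf 1$. By Lemma 2(a), the regret is at most

$$\sum_{t=1}^T\big[\phi_t(g_t)-\phi_t(a_t)\big]. \tag{6}$$

For every day $t$ of epoch $j$, the function $\phi_t$ is $\mathcal H_{\tau_j}$-measurable.

***Long holds.*** Call a day of epoch $j$ *late* if the latest signal came before the epoch began. Put $\bar g_t=\mu_{\tau_{j-1}}(z_t)\odot y_t$ on late days, and $\bar g_t=g_t$ on other days. We claim that

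$$\mathbb E\sum_t\big[\phi_t(g_t)-\phi_t(\bar g_t)\big]\le Cs\,\mathbb E\sum_{j\le N}(\delta_j+\beta). \tag{7}$$

The late days of epoch $j$ form an initial segment of it. This segment is nonempty exactly when day $\tau=\tau_{j-1}$ is a hold, which is an event in $\mathcal H_\tau$. On that event let $t$ be the last late day, and write

$$F=f^*(z_\tau),\quad\nu=\mu_\tau(z_\tau),\quad\nu'=\mu_{\tau_j}(z_\tau),\quad p=\theta_\tau y_\tau,\quad p'=\theta_{t+1}x_ty_t.$$

The contribution of the segment telescopes to $\psi_{p,p'}(F)-\psi_{p,p'}(\nu)$. Define the nonnegative Jensen gaps

$$J_j=\ln\langle p,\nu\rangle-\mathbb E[\ln\langle p,F\rangle\mid\mathcal H_\tau],\qquad J_j'=\ln\langle p',\nu'\rangle-\mathbb E[\ln\langle p',F\rangle\mid\mathcal H_{\tau_j}].$$

The contribution has the same expectation as

$$J_j-J_j'+\ln\frac{\langle p,\nu'\rangle}{\langle p,\nu\rangle}+\big[\psi_{p,p'}(\nu')-\psi_{p,p'}(\nu)\big].$$

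The logarithm has nonpositive mean, because $\mathbb E[\nu'\mid\mathcal H_\tau]=\nu$. The vectors $p,p'$ have spread at most 3, and $\mathrm{sp}(p'/p)\le2\lambda+d\sigma\le4s$. So the bracket is at most $Cs\delta_j$, by (1) and Lemma 1(a).

If the latest signal came before epoch $j-1$, then all of that epoch is late and $J_j=J'_{j-1}$, so these two terms cancel. Otherwise the signal came during epoch $j-1$. Then $\mathrm{sp}(p)\le5s$, and Lemma 1(b) gives $J_j\le Cs^2v\le Cs\beta$. Summing over $j$ proves (7).

***Price moves and epoch boundaries.*** Let $t$ be a day of epoch $j$, let $t\le r\le\tau_j$, and let $q$ be $\mathcal H_r$-measurable with $\mathrm{sp}(q)\le3s$. There is an absolute constant $C_0$, independent of $w$, such that

$$\big\|\mathbb E[\bar g_t\odot q\mid\mathcal H_r]-b_t\odot q\big\|_1\le C_0\big(\|\mu_r-\mu_{\tau_{j-1}}\|+\beta\big). \tag{8}$$

On a late day this follows from Lemma 1(a) and $\|\mu_t-\mu_{\tau_{j-1}}\|\le\beta$. On any other day, $\mathrm{sp}(y_tq)\le6s$. By Lemma 1(b), the conditional mean is then within $Csv\le C\beta$ of $\mu_r(z_t)\odot(y_tq)$. By Lemma 1(a), the latter is within $C\|\mu_r-\mu_t\|$ of $b_t\odot q$.

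Now let $p,p'$ be $\mathcal H_{\tau_j}$-measurable with spreads at most $3s$. From (1), (8), Lemma 1(a) and $\|a_t-b_t\|_1\le4nw$, we get

$$\mathbb E\big[\psi_{p,p'}(\bar g_t)-\psi_{p,p'}(a_t)\mid\mathcal H_{\tau_j}\big]\le C\,\mathrm{sp}(p'/p)\,(\delta_j+\beta+nw). \tag{9}$$

On the first and last days of the epoch, apply (9) to $\phi_t$, for which $\mathrm{sp}(p'/p)\le4s$. On each remaining *interior* day, write

$$\phi_t=\psi_{\theta_{t+1},\,\theta_{t+1}x_t}+\chi_t,\qquad\chi_t=\psi_{\theta_t,\theta_{t+1}}.$$

Apply (9) to the first term, for which $\mathrm{sp}(p'/p)\le\sigma$. An epoch has at most $d$ days. So, apart from the terms $\chi_t$, epoch $j$ contributes at most $Cs(\delta_j+\beta+nw)$ in conditional expectation to $\sum_t[\phi_t(\bar g_t)-\phi_t(a_t)]$.

***Reversals.*** Bounding the terms $\chi_t$ by (9) would lose a factor $d$. We show instead that, for $w=6C_0\beta$, they have nonpositive expectation.

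Let $t$ be an interior day and $\ell=\ln(\theta_{t+1}/\theta_t)$. By construction, $\ell_i=0$ if stock $i$ is not traded on day $t$. Also $\ell_i\le0$ if it is bought, and $\ell_i\ge0$ if it is sold. The vectors $q_\alpha$ in (1) lie in $\Theta$, so Lemma 4 gives

$$\chi_t(b_t)-\chi_t(a_t)\le-\tfrac w2\|\ell\|_1. \tag{10}$$

Fix a day $r>t$, and work on the $\mathcal H_r$-measurable event that days $t-1,\dots,r$ lie in one epoch. Let $E$ be the event that $r$ is its last day, and put $P=\mathbb P(E\mid\mathcal H_r)$. For every $\mathcal H_r$-measurable $q\in\Theta$ we claim that

$$\big\|\mathbb E[(\bar g_t\odot q-b_t\odot q)\mathbb 1_E\mid\mathcal H_r]\big\|_1\le3C_0\beta P. \tag{11}$$

If $\pi_r>1$, then $E$ is certain, and (11) follows from (8) at time $r$. If $\pi_r\le1$, the false alarms ensure that $P\ge\pi_r$. Since $E\in\mathcal H_{r+1}$, inequality (8) at time $r+1$ bounds the left side of (11) by

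$$C_0\,\mathbb E[(D_r+\beta)\mathbb 1_E\mid\mathcal H_r]\le C_0(\beta\pi_r+2\beta P)\le3C_0\beta P.$$

On $E$, the factors $\theta_t$ and $\theta_{t+1}$ are determined by the trades up to day $r$. They therefore agree on $E$ with $\mathcal H_r$-measurable vectors, and so do $\ell$ and $q_\alpha$. Using these versions in (1), (10) and (11),

$$\mathbb E\big[(\chi_t(\bar g_t)-\chi_t(a_t))\mathbb 1_E\mid\mathcal H_r\big]\le\big(3C_0\beta-\tfrac w2\big)\|\ell\|_1P=0.$$

Summing over $t$ and $r$ disposes of all the terms $\chi_t$.

***Summing up.*** By (6), (7) and the last two parts, the expected regret of Algorithm 1 is at most

$$Cs\,\mathbb E\sum_{j\le N}(\delta_j+\beta+nw). \tag{12}$$

By (5), this is at most $Cns\beta m\le Cn\bar V$.

Alternatively, take $w=0$ and make every day an epoch. There are then no interior days, and (12) holds by the same argument. Now $N=T\le md$, so (4) bounds (12) by $Cs\beta md\le Cd\bar V$.

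Take the better of the two choices and add $2\bar V$ for the coins. Apply Lemma 3 and let $\bar V\downarrow V_{\mathcal F}(m,s)$. □

**Choosing $d$.** The rules of the game do not mention $d$. The next theorem shows that our choice of it gives the correct order of regret. The adversary spends $O(d)$ days on price moves that refund the experts' commissions, and in this way simulates one commission-free round.

**Theorem 2.** *Let $0<\sigma\le1/2$, $0\le\gamma\le1/10$ and $T\ge13d$. For every class $\mathcal F$ with an emergency signal,*

$$\mathrm{Reg}^\gamma_{\mathcal F}(T,\sigma)\ge c\,V_{\mathcal F}(m,s).$$

*Proof.* A *glide* between two points of $\Theta$ is a run of $3d$ days on which $\theta_t$ moves geometrically from one point to the other and $x_t=\theta_t/\theta_{t+1}$. During a glide, $\mathrm{sp}(x_t)\le2\lambda/(3d)\le\sigma$ and $\phi_t\equiv0$. Define

$$\theta^{\rm in}=(1-\tfrac\gamma2,1+\tfrac\gamma2,\dots,1+\tfrac\gamma2),\qquad\theta^{\rm out}=(1+\tfrac\gamma2,1-\tfrac\gamma2,\dots,1-\tfrac\gamma2).$$

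The first vector matches every trade out of the all-cash portfolio. The second matches every trade into it.

Let $\mathcal F'=\mathcal F\odot\theta^{\rm in}$ and $M=\lfloor T/(13d)\rfloor\ge1$. Given a daily strategy, we build a strategy for $M$ commission-free rounds against $\mathcal F'$. Start from $\theta_1=\mathbf 1$. A round with signal $z$ and market vector $\tilde x$ is simulated as follows.

1. Announce the emergency signal daily while gliding to $\theta^{\rm in}$.
2. Announce $z$ once, followed by holds, while gliding to $\mathbf 1$.
3. On the next day $t$, announce a hold, and play the daily strategy's portfolio $a_t$ in the commission-free round. After seeing $\tilde x$, let $\theta_{t+1}\in\Theta$ be a scalar multiple of $\tilde x^{\lambda/(\lambda+\sigma)}$, and set $x_t=\tilde x/\theta_{t+1}$.
4. Announce holds while gliding to $\theta^{\rm out}$.

Since $\mathrm{sp}(\tilde x)\le s\le\lambda+\sigma$, the vector $\theta_{t+1}$ in step 3 exists and $\mathrm{sp}(x_t)\le\sigma$. The price change since the signal $z$ always has spread at most $2\lambda+s\le1$, so the holds are legal.

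After the last round, announce the emergency signal on all remaining days, glide to $\mathbf 1$, and then keep prices constant. The construction fits, because $(9d+1)M+3d\le T$.

Every trade of every expert is matched by $\theta_t$. Thus Lemma 2(a) is an equality for the experts and an upper bound for the learner. The function $\phi_t$ vanishes except in step 3. There $\phi_t(b)=\ln\langle b,\tilde x\rangle$, and expert $f$ holds $f(z)\odot\theta^{\rm in}$. The commission-free regret is therefore at most the daily regret. As $m\le26M$,

$$V_{\mathcal F'}(m,s)\le26\,V_{\mathcal F'}(M,s)\le26\,\mathrm{Reg}^\gamma_{\mathcal F}(T,\sigma).$$

Finally, $\mathcal F=\mathcal F'\odot y_0$ for $y_0=1/\theta^{\rm in}$, and $\mathrm{sp}(y_0)=\lambda\le2s$. Apply Theorem 1 to $\mathcal F'$ with commission rate $0$, volatility $s$ and $m$ days. The dilution factor is then 1, so

$$V_{\mathcal F}(m,s)\le\mathrm{Reg}^0_{\mathcal F'\odot y_0}(m,s)\le C\,V_{\mathcal F'}(m,s).\qquad\square$$

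In particular, under the assumptions of Theorem 2, commissions with $\gamma\le\sigma$ change the minimax regret by at most an absolute constant factor, for any number of stocks.

**The number of stocks.** The remaining gap between Theorems 1 and 2 is attained.

**Theorem 3.** *Let $n\ge2$, $0<\sigma\le1/2$, $0\le\gamma\le1/10$ and $T\ge13d$. There is a class $\mathcal F$ with an emergency signal such that*

$$\mathrm{Reg}^\gamma_{\mathcal F}(T,\sigma)\ge c\min\{n,d\}\,V_{\mathcal F}(m,s)>0.$$

*Proof.* Let the signals be $z_e$ and all pairs $(t,p)$ with $1\le t\le T$ and $p\in\Delta$. Let $\mathcal F$ consist of all experts that go to cash on $z_e$ and satisfy $\|f(t,p)-p\|_1\le\varepsilon$. Playing $p$ shows that $V_{\mathcal F}(m,s)\le\varepsilon sm$. Also $V_{\mathcal F}(m,s)>0$, since no portfolio keeps up with two different ones on every market vector.

If $\min\{n,d\}\le2$, Theorem 2 finishes the proof. Otherwise $s\le2\gamma$. Put $k=\min\{n-2,d\}$. We construct a random market.

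On day 1 announce $(1,\mathbf 1/n)$, followed by holds, while gliding from $\mathbf 1$ to $\theta^{\rm in}$. On the last $3d$ days announce holds while gliding to $\mathbf 1$.

On each of the $T-6d$ middle days, $\theta_t$ is a vertex of $\Theta$ with a low first coordinate and a high second coordinate. Announce $(t,p_t)$, where $p_t$ is obtained from the last announced portfolio, as moved by prices, by a small trade. This trade buys a positive amount of every stock with high $\theta_{t,i}$, sells a positive amount of every other stock, and keeps all weights positive.

For each $i\in\{3,\dots,k+2\}$, with probability $1/(3d)$, obtain $\theta_{t+1}$ by flipping coordinate $i$ alone. With the remaining probability, $\theta_{t+1}=\theta_t$. Set $x_t=\theta_t/\mathbb E[\theta_{t+1}\mid\theta_t]$. Then $\mathrm{sp}(x_t)\le\gamma/d\le\sigma$, and

$$e^{\phi_t(b)}=\langle b\odot\theta_t,\tilde x_t\rangle,\qquad\tilde x_t=\theta_{t+1}/\mathbb E[\theta_{t+1}\mid\theta_t].$$

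The vector $\tilde x_t$ has conditional mean $\mathbf 1$. By Lemma 2(a), every learner has expected wealth at most 1.

There are finitely many paths. So for small enough $\varepsilon$, every expert trades in the same directions as $p_t$, and Lemma 2(a) is an equality for it. By Lemma 1(a), an expert chosen in hindsight can make $f(t,p_t)\odot\theta_t$ any portfolio within $c\varepsilon$ of $p_t\odot\theta_t$, separately on each day.

When coordinate $i$ flips, $\tilde x_{t,1}=1$ and $|\tilde x_{t,i}-1|\ge\gamma/2$. The best expert's factor on day $t$ is therefore at least

$$\langle p_t\odot\theta_t,\tilde x_t\rangle+c\varepsilon\gamma\,\mathbb 1\{\text{a coordinate flips}\}.$$

Its expected wealth is at least $(1+c\varepsilon\gamma k/(3d))^{T-6d}$. A strategy with regret at most $B$ forces this expectation to be at most $e^B$. Hence $B\ge ck\varepsilon sm\ge ck\,V_{\mathcal F}(m,s)$, and $k\ge\min\{n,d\}/3$. □

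## 5 Non-Parametric Experts

Let $Z=[0,1]^k\cup\{z_e\}$ and $0<\alpha\le1$. Let $\mathcal F$ contain all experts that go to cash on $z_e$ and satisfy $\|f(z)-f(z')\|_1\le\|z-z'\|_\infty^\alpha$ on the cube. Put $\rho=k/\alpha$. In this section, constants may depend on $n$, $k$ and $\alpha$.

**Theorem 4.** *Let $0<\sigma\le1/2$, $0\le\gamma\le1/10$ and $T\ge13d$. Then*

$$\mathrm{Reg}^\gamma_{\mathcal F}(T,\sigma)\asymp\begin{cases}\big(\sigma(\sigma+\gamma)T\big)^{\rho/(\rho+2)}&\text{if }\rho<2\text{ and }\sigma(\sigma+\gamma)T\ge1,\\[2pt](\sigma+\gamma)^{1/\rho}\,(\sigma T)^{1-1/\rho}&\text{if }\rho>2.\end{cases}$$

*Proof.* We have $s\asymp\sigma+\gamma$ and $sm\asymp\sigma T$. By Theorems 1 and 2, it suffices to show that $V_{\mathcal F}(m,s)$ has order $(ms^2)^{\rho/(\rho+2)}$ in the first case, where $ms^2\ge1/2$, and order $sm^{1-1/\rho}$ in the second. We use the familiar combination of mixing and chaining (Cesa-Bianchi and Lugosi, 2001).

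***Upper bound.*** The class has metric entropy at most $C\delta^{-\rho}$ at scale $\delta$ in the supremum norm (Kolmogorov and Tikhomirov, 1959). Partition it into cells of diameter $\delta$. Pooling one strategy per cell costs at most $C\delta^{-\rho}$.

Within a cell, use Lemma 3 and play the posterior mean $\nu_j$ of $f^*(z_j)$. The regret in round $j$ is at most $\langle f^*(z_j)-\nu_j,\omega_j\rangle$, where $\omega_j=x_j/\langle\nu_j,x_j\rangle-\mathbf 1$ and $\|\omega_j\|_\infty\le2s$. Let $\bar\omega_j$ be $\omega_j$ minus its conditional mean given the past and $z_j$. For a fixed $f_0$ in the cell, the expected regret is at most

$$\mathbb E\sup_{f\text{ in the cell}}\ \sum_{j\le m}\langle f(z_j)-f_0(z_j),\bar\omega_j\rangle.$$

This process is $4sm$-Lipschitz in $f$. By Azuma's inequality, its increments are sub-Gaussian at scale $Cs\sqrt m$ times the supremum distance. Dudley's entropy bound gives, for $0<\varepsilon\le\delta$,

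$$V_{\mathcal F}(m,s)\le C\Big(\delta^{-\rho}+sm\varepsilon+s\sqrt m\int_\varepsilon^\delta u^{-\rho/2}\,du\Big).$$

For $\rho<2$, take $\delta=(2ms^2)^{-1/(\rho+2)}$ and let $\varepsilon\to0$. For $\rho>2$, use a single cell, which removes the first term, and take $\varepsilon=m^{-1/\rho}$.

***Lower bound.*** For $1\le K\le m$, choose $K$ signals at mutual distance at least $cK^{-1/k}$. With $\varepsilon=cK^{-1/\rho}$, the class realizes every pattern of portfolios $(\frac12\pm\varepsilon,\frac12\mp\varepsilon,0,\dots,0)$ on them. Show each signal $\lfloor m/K\rfloor$ times, with market vectors $(1+s\xi/4,\,1-s\xi/4,\,1,\dots,1)$ for independent fair signs $\xi$.

Every learner has expected wealth 1. On each signal, the better of the two portfolios has expected wealth factor $1+\mathrm{TV}$. Here $\mathrm{TV}$ is the total variation distance between $\lfloor m/K\rfloor$ independent signs of mean $\varepsilon s/2$ and the same number of mean $-\varepsilon s/2$. It is at least $c\min\{1,\varepsilon s\sqrt{m/K}\}$. Hence

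$$V_{\mathcal F}(m,s)\ge cK\min\big\{1,\ sK^{-1/\rho}\sqrt{m/K}\big\}.$$

Take $K=\lceil(ms^2)^{\rho/(\rho+2)}\rceil$ in the first case and $K=m$ in the second. □

## 6 Conclusions

For a fixed number of stocks, and in the parameter range we consider, the minimax regret against any class with an emergency exit has the same order as its commission-free regret in the market diluted by $d=\max\{1,\lceil\gamma/\sigma\rceil\}$. This identifies the time scale that commissions impose on learning, and it yields tight non-parametric rates.

The theorems compare the values of two games. The strategy behind Theorem 1 may trade daily, and it comes from a minimax argument. An efficient reduction to a given commission-free algorithm remains open. We also do not know how much of Theorem 2 survives without an emergency signal, or whether Theorem 1 extends to holds across arbitrarily large price changes.
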